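\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Fc}{\mathcal F_c(\R^p)}
\newcommand{\Hk}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{Selection theorems for pseudosimplices of polytopes and fuzzy polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every distribution on $\R^p$ has a point whose simplicial depth exceeds a positive constant depending only on $p$. We ask whether such a guarantee holds for the naive simplicial depth of fuzzy sets, the probability of lying in the pseudosimplex generated by $p+1$ observations. For random polytopes with at most $k\ge2$ vertices it does: some convex set has depth at least $k^{-Ck}$, with $C=C(p)$. For fuzzy data it fails in every dimension, as the depth can vanish identically even when the observations have just two straight edges. One more observation restores it. With $p+2$ generators, a bound $k^{-Ck}$ holds whenever the levels are spanned by $k$ paths from a fixed semialgebraic family. The order $k\log k$ of the exponent is optimal for polytopes if $p\ge4$, and for straight edges if $p\ge3$. In dimensions $2$ and $1$, respectively, the optimal order is $k$.
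\end{abstract}

\section{Introduction}

A fuzzy observation in $\R^p$ is a nested family of compact convex sets, its $\alpha$-levels. Such objects have no natural total order, and a statistical depth serves to rank them from the centre of a distribution outwards. The ranking is informative only if some object is actually deep.

For points, there is a classical guarantee of this. Liu's simplicial depth \cite{Liu} of $x\in\R^p$ is the probability that $x$ lies in the convex hull of $p+1$ independent observations. By the first selection lemma of Boros and F\"uredi \cite{BF} and B\'ar\'any \cite{Barany}, some point has depth at least $c_p>0$, whatever the distribution. Gromov \cite{Gromov} improved the constant.

Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT} carried simplicial depth over to fuzzy data. Building on the bands of convex sets of Cascos, Li and Molchanov \cite{CLM}, they replaced the simplex by a \emph{pseudosimplex}. It consists of the fuzzy sets whose support function lies everywhere between the smallest and the largest of those of the $p+1$ generators. The probability of belonging to it is their \emph{naive simplicial depth} $D_{nS}$. They observed that $D_{nS}$ is often zero and turned to two integrated variants.

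We study the other end of the scale. \emph{Must some fuzzy set lie in a fixed proportion of the pseudosimplices, and is $p+1$ the right number of generators for this?} The number $p+1$ comes from the dimension of $\R^p$. A polytope with $k$ vertices has up to $kp$ degrees of freedom, so one might expect the number of generators needed to grow with $k$. It does not. For $k\ge2$ we prove the following.
\begin{itemize}
\item[(R1)] For every random polytope with at most $k$ vertices, some convex set has $D_{nS}\ge k^{-Ck}$, where $C$ depends only on $p$.
\item[(R2)] In every dimension there is a fuzzy random variable with two straight edges for which $D_{nS}$ is identically zero.
\item[(R3)] With $p+2$ generators, a bound $k^{-Ck}$ holds for all fuzzy random variables whose levels are spanned by $k$ paths from a fixed semialgebraic family. Here $C$ depends only on $p$ and the family.
\item[(R4)] Up to the value of $C$, the bound is optimal in (R1) for $p\ge4$, and in (R3) with straight edges for $p\ge3$. For $p=2$ and $p=1$, respectively, the optimal bound has the form $e^{-Ck}$.
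\end{itemize}
Thus the right number of generators is exactly $p+1$ for polytopes and exactly $p+2$ for fuzzy polytopes. In the intermediate dimension ($p=3$ and $p=2$, respectively) we determine the exponent only up to a factor $\log k$.

To our knowledge, distribution-free bounds of this kind were available for points and, through the selection lemma for rectangles \cite{ARG}, for intervals. Applying Pach's selection theorem \cite{Pach,KKPPT} once for each choice of vertices would give (R1) with $\exp(-Ck^{p+1})$. The recent selection lemmas for abstract convexity spaces \cite{KS,CHJL} use a number of generators that grows with the Radon number or the VC dimension of the space. Quantitative selection theorems \cite{Dillon} place a large set inside many convex hulls, which is one of the two inequalities that define a pseudosimplex. If the level is read as time, (R3) is a statement about moving points. Weak nets for moving points \cite{RS} meet every heavy convex set at each instant, whereas we must remain inside the same hulls at all times.

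On the negative side, band depth is known to vanish identically for some infinite-dimensional processes \cite{CC}. L\'opez-Pintado and Romo \cite{LPR} noted that the band of two crossing curves degenerates, and recommended three curves. The example in (R2) takes their observation to higher dimensions, and (R3) gives a distribution-free justification of their remedy for fuzzy polytopes.

Section \ref{prelim} fixes the notation and states the results that we borrow. Section \ref{poly} introduces fuzzy polytopes and the main tool, a piercing result for moving simplices. The theorems on maximal depth are in Section \ref{max} and are discussed in Section \ref{disc}. The proofs are collected in Section \ref{proofs}.

\section{Notation and preliminaries}\label{prelim}

We write $[n]=\{1,\dots,n\}$. A \emph{box of side $t$} is a product $I_1\times\dots\times I_m$ of $t$-element sets. The support function of a compact convex set $K$ is $s_K(u)=\max_{x\in K}\langle x,u\rangle$.

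\subsection{Fuzzy sets and fuzzy random variables}

The class $\Fc$ consists of the functions $A:\R^p\to[0,1]$ whose levels $A_\alpha=\{A\ge\alpha\}$, $\alpha\in(0,1]$, and whose closed support $A_0$ are non-empty, compact and convex. A compact convex set is identified with its indicator function and is called \emph{crisp}. Non-empty compact convex sets $K_\alpha$, $\alpha\in(0,1]$, with bounded union are the levels of an element of $\Fc$ if and only if
\begin{equation}\label{rep}
K_\alpha=\bigcap_{0<\beta<\alpha}K_\beta\qquad\text{for all }\alpha\in(0,1];
\end{equation}
see \cite{NR}. Equivalently, $s_{K_\alpha}(u)$ is non-increasing and left-continuous in $\alpha$ for each $u$.

We put $s_A(u,\alpha)=s_{A_\alpha}(u)$ for $u\in\R^p$ and $\alpha\in[0,1]$. This function is Borel, and $s_A(u,0)=\lim_{\alpha\downarrow0}s_A(u,\alpha)$. A \emph{fuzzy random variable} is an $\Fc$-valued map $\X$ whose levels are random compact sets. As in \cite{GNT}, it belongs to $C^0[\Fc]$ if $s_\X(u,\alpha)$ has a continuous distribution for all $u\ne0$ and all $\alpha$.

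\subsection{Pseudosimplices and naive simplicial depth}

The \emph{pseudosimplex} generated by $A^1,\dots,A^m\in\Fc$ is
\[
S_F[A^1,\dots,A^m]=\Big\{A\in\Fc:\ \min_j s_{A^j}\le s_A\le\max_j s_{A^j}\ \text{ on }\R^p\times[0,1]\Big\}.
\]
For independent copies $\X^1,\dots,\X^m$ of $\X$, let
\[
D^{(m)}(A;\X)=\Pb\big(A\in S_F[\X^1,\dots,\X^m]\big).
\]
The event is measurable, since it suffices to check countably many pairs $(u,\alpha)$. The depth $D^{(m)}$ is non-decreasing in $m$. The definitions of \cite{GNT} are the case $m=p+1$, so that $D_{nS}=D^{(p+1)}$.

\subsection{Results from combinatorics and geometry}

We use the following published results.
\begin{itemize}
\item[(G1)] \emph{Coloured Tverberg theorem} \cite{ZV}. There is $t_0=t_0(p)\ge p+1$ with the following property. Given points $x_{j,i}\in\R^p$, $j\in[p+1]$, $i\in[t_0]$, there are $\sigma^0,\dots,\sigma^p\in[t_0]^{p+1}$, any two of which differ in every coordinate, such that the $p+1$ sets $\conv\{x_{j,\sigma^a_j}:j\in[p+1]\}$ have a common point. General position is not needed, as the conclusion passes to limits.

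\item[(G2)] \emph{Erd\H os's box theorem} \cite{Erdos}. For all $m,t$ there are $c,\delta>0$ such that a subset of $[n]^m$ containing no box of side $t$ has at most $cn^{m-\delta}$ elements.

\item[(G3)] \emph{Dominant coordinate} \cite{FG}; see also \cite{BST}. For all $m,t$ there is $t'$ with the following property. For every real function $f$ on an $m$-dimensional box of side $t'$, there are a sub-box $I_1\times\dots\times I_m$ of side $t$, an index $j_0$ and an enumeration $a_1,\dots,a_t$ of $I_{j_0}$ such that, on the sub-box,
\[
f(\tau)\le f(\tau')\quad\text{whenever }\tau_{j_0}=a_r,\ \tau'_{j_0}=a_{r'}\text{ and }r<r'.
\]
This follows from the existence of lex-monotone subarrays, after breaking ties arbitrarily.

\item[(G4)] \emph{Semialgebraic sets.} A condition built from polynomial inequalities with logical connectives and real quantifiers is a Boolean combination of sign conditions on finitely many polynomials in its free variables \cite{BCR}. Moreover, $s$ polynomials of degree at most $d$ in $r$ variables have at most $(50d(s+r))^r$ sign patterns \cite[Section 6.2]{Mat}.

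\item[(G5)] \emph{Pach's theorem for measures in the plane} \cite[Theorem 5]{KKPPT}. There is $\kappa>0$ such that any Borel probability measures $\mu_1,\mu_2,\mu_3$ on $\R^2$ admit sets $Z_j$ with $\mu_j(Z_j)\ge\kappa$ and a point lying in $\conv\{x_1,x_2,x_3\}$ for all $x_j\in Z_j$. The $Z_j$ may be replaced by their closures.
\end{itemize}

\section{Pseudosimplices generated by fuzzy polytopes}\label{poly}

Fuzzy data are usually recorded through a few edges, such as the two sides of a trapezoid. The next definition describes such data in any dimension.

\begin{definition}
An \emph{edge model} is a semialgebraic map $v:\R^q\times[0,1]\to\R^p$. A fuzzy random variable $\X$ is a \emph{random fuzzy polytope with $k$ edges}, written $\X\in\Hk_k(v)$, if there are random vectors $\Theta_1,\dots,\Theta_k$ in $\R^q$ such that
\[
\X_\alpha=\conv\{v(\Theta_1,\alpha),\dots,v(\Theta_k,\alpha)\}\qquad\text{for all }\alpha\in(0,1].
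\]
\end{definition}

Nothing else is assumed about the joint law of the $\Theta_l$. The two main models are
\[
v_c(x,\alpha)=x\qquad\text{and}\qquad v_s((a,b),\alpha)=(1-\alpha)a+\alpha b .
\]
The class $\Hk_k(v_c)$ consists of the crisp convex hulls of $k$ random points. The model $v_s$ gives \emph{straight edges}, and for $p=1$ the class $\Hk_2(v_s)$ contains all trapezoidal fuzzy random numbers. Piecewise polynomial edges with bounded degree and a bounded number of pieces also form an edge model.

A common element of several pseudosimplices can be assembled from points, with no regard to convexity or nesting. For a tuple $T=(A^1,\dots,A^m)$ of fuzzy sets, write $C^T_\alpha=\conv(A^1_\alpha\cup\dots\cup A^m_\alpha)$.

\begin{proposition}\label{common}
Let $\mathcal T$ be a non-empty family of $m$-tuples of fuzzy sets, and let $K_\alpha=\bigcap_{T\in\mathcal T}C^T_\alpha$. Suppose that for all $(A^1,\dots,A^m)\in\mathcal T$, $u\in\R^p$ and $\alpha\in(0,1]$ there is $z\in K_\alpha$ with
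\[
\langle z,u\rangle\ge\min_j s_{A^j}(u,\alpha).
\]
Then the $K_\alpha$, $\alpha\in(0,1]$, are the levels of a fuzzy set that lies in $S_F[T]$ for every $T\in\mathcal T$.
\end{proposition}

The points $z$ will be taken from finitely many curves. For a tuple of parameters $\theta=(\theta_1,\dots,\theta_r)$, let $\Delta_\theta(\alpha)=\conv\{v(\theta_j,\alpha):j\in[r]\}$.

\begin{definition}
An \emph{arc} is a map $z:V\to\R^p$ of the following form. Its domain $V\subseteq[0,1]$ is an interval, possibly a single point. There are $(p+1)$-tuples $\theta^1,\dots,\theta^p$ such that, for every $\alpha\in V$, the set $\Delta_{\theta^1}(\alpha)\cap\dots\cap\Delta_{\theta^p}(\alpha)$ is non-empty and $z(\alpha)$ is its lexicographically smallest point. The arc \emph{pierces} a tuple $\theta$ if $z(\alpha)\in\Delta_\theta(\alpha)$ for all $\alpha\in V$.
\end{definition}

\begin{proposition}\label{net}
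Let $v$ be any edge model and $m=p+2$, or let $v=v_c$ and $m=p+1$. There is $C_0=C_0(p,v)$ with the following property. For any independent random vectors $\Theta_1,\dots,\Theta_m$ in $\R^q$ and any $\eps\in(0,1/2]$, there is a deterministic family $\mathcal N$ of at most $\eps^{-C_0}$ arcs such that, with probability at least $1-\eps$, the domains of those arcs in $\mathcal N$ that pierce $(\Theta_1,\dots,\Theta_m)$ cover $[0,1]$.
\end{proposition}

For $v=v_c$ this is essentially the point selection theorem of Alon, B\'ar\'any, F\"uredi and Kleitman \cite{ABFK}, and we follow their combination of (G1) with a hypergraph Tur\'an theorem. The new part is that one extra point deals with all levels at once. Roughly, a level at which piercing fails is governed by only one of the $m$ points, and the other $p+1$ can be used there. This idea is borrowed from the dp-minimality of the real field \cite{DGL}, although we use no model theory.

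The last result of this section shows where the need for an extra point comes from: the level can act as an additional space dimension. Define $\pi_\alpha:\R^{p+1}\to\R^p$ by
\[
\pi_\alpha(y_0,\dots,y_p)=\big((1-\alpha)y_0+\alpha y_1,\ y_2,\dots,y_p\big).
\]

\begin{proposition}\label{lift}
Let $P$ be the convex hull of $k$ random points of $[-R,R]^{p+1}$, and let $B=[-2R,2R]\times\{0\}^{p-1}$. The sets $\widehat P_\alpha=\pi_\alpha(P)+(1-\alpha)B$ are the levels of some $\widehat P\in\Hk_{2k}(v_s)$, and
\begin{equation}\label{lifteq}
s_{\widehat P}(u,\alpha)=s_P\big((1-\alpha)u_1,\alpha u_1,u_2,\dots,u_p\big)+2R(1-\alpha)|u_1|.
\end{equation}
Every $w=(w_0,\dots,w_p)$ with $w_0,w_1>0$ occurs as the argument of $s_P$ in \eqref{lifteq}, namely for
\begin{equation}\label{ua}
u=(w_0+w_1,w_2,\dots,w_p),\qquad \alpha=\frac{w_1}{w_0+w_1}.
\end{equation}
\end{proposition}

\section{Maximal values of the naive simplicial depth}\label{max}

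\subsection{The number of generators}

Our main theorem says that a bounded list of fuzzy sets meets almost all the pseudosimplices. The existence of a deep set follows.

\begin{theorem}\label{main}
Let $v$ be any edge model and $m=p+2$, or let $v=v_c$ and $m=p+1$. There is $C=C(p,v)$ such that the following holds for all $k\ge2$ and $\X\in\Hk_k(v)$.
\begin{itemize}
\item[(i)] For each $\eps\in(0,1/2]$ there is a family of at most $(k/\eps)^{Ck}$ fuzzy sets such that $S_F[\X^1,\dots,\X^m]$ contains one of them with probability at least $1-\eps$.
\item[(ii)] There is $A\in\Fc$ with $D^{(m)}(A;\X)\ge k^{-Ck}$.
\end{itemize}
If $v=v_c$, all these sets can be taken crisp.
\end{theorem}

Since atoms are allowed, the theorem applies to data sets.

\begin{corollary}\label{data}
Let $v,m,C$ be as in Theorem \ref{main}. Given $n\ge m$ fuzzy polytopes with $k\ge2$ edges from the model $v$, some fuzzy set lies in at least $(k^{-Ck}-m^2/n)\binom nm$ of the pseudosimplices generated by $m$ of them.
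\end{corollary}

The number of generators cannot be lowered, and the bound on the number of vertices cannot be dropped.

\begin{theorem}\label{zero}
Let $p\ge1$.
\begin{itemize}
\item[(i)] There is $\X\in\Hk_2(v_s)\cap C^0[\Fc]$ with $D_{nS}(A;\X)=0$ for all $A\in\Fc$.
\item[(ii)] There is $\X\in\Hk_1(v_c)$ with $D^{(p)}(A;\X)=0$ for all $A\in\Fc$.
\item[(iii)] If $p\ge2$, there is a random compact convex set $\X$ with $D^{(m)}(A;\X)=0$ for all $m$ and all $A\in\Fc$.
\end{itemize}
\end{theorem}

\begin{example}
For $p=1$, the variable in (i) is the triangular fuzzy number with core $\{-U\}$ and support $[U^2-2,U^2+2]$, where $U$ is uniform on $(0,1)$. The left sides of two observations cross at the level $(U_1+U_2)/(1+U_1+U_2)$. The left side of every member of their pseudosimplex passes through the crossing point, and a fixed fuzzy number does so with probability zero. With three generators, Theorem \ref{main} gives an absolute constant $c>0$ such that every trapezoidal fuzzy random number, this one included, admits a fuzzy number of depth at least $c$.
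\end{example}

\subsection{Dependence on the number of edges}

The best guarantee that holds for all distributions with $k$ edges is
\[
\gamma(v,k,m)=\inf_{\X\in\Hk_k(v)}\ \sup_{A\in\Fc}D^{(m)}(A;\X).
\]
Expressed in terms of the least admissible $m$, our bounds on $\gamma$ are the same for crisp and for fuzzy data. We omit $m=2$, the case of random intervals, in which $k$ plays no role.

\begin{theorem}\label{rate}
Let $(v,m)$ be $(v_c,p+1)$ or $(v_s,p+2)$. There are $c,C>0$, depending only on $p$, such that for all $k\ge4$
\[
\begin{aligned}
e^{-Ck}&\le\gamma(v,k,m)\le e^{-ck}&&\text{if }m=3,\\
k^{-Ck}&\le\gamma(v,k,m)\le e^{-ck}&&\text{if }m=4,\\
k^{-Ck}&\le\gamma(v,k,m)\le k^{-ck}&&\text{if }m\ge5.
\end{aligned}
\]
\end{theorem}

The upper bounds rest on the following observation.

\begin{proposition}\label{tests}
Suppose that the events $\{s_\X(u^i,\alpha_i)\ge r_i\}$, $i\in[N]$, are independent and have probability $1/2$ each. Then $D^{(m)}(A;\X)\le(1-2^{-m})^N$ for all $A\in\Fc$.
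\end{proposition}

We call such events \emph{independent tests}. For $m\ge5$ we need about $k\log k$ of them. They come from the dyadic rectangles of Pach and Tardos \cite{PT}, used as in \cite{KMP,CKM}, where the VC dimension of unions of $k$ halfspaces is bounded from below. We include a short verification of that construction.

\section{Discussion}\label{disc}

Pseudosimplices were designed by analogy with simplices. For polytopes, Theorem \ref{main} shows that the analogy extends to the first selection lemma, with the same number of generators. The number of vertices affects only the constant. For fuzzy polytopes the parameter $\alpha$ costs exactly one more generator, for any semialgebraic edge model. By comparison, regarding a straight edge as a point of $\R^{2p}$ and applying the crisp result would require $2p+1$ generators.

This suggests using $D^{(p+2)}$ in place of $D_{nS}$ when a depth based on complete containment is wanted for fuzzy data. Our results do not provide a usable numerical threshold, because the constants obtained from (G2) and (G3) are very large. Also, the deep set need not be an observation and may have more than $k$ edges.

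Two questions remain open. The first is the order of $-\log\gamma(v,k,4)$ in Theorem \ref{rate}, which lies between $k$ and $k\log k$. The second is whether $p+1$ generators suffice for semialgebraic families of curved convex sets, such as ellipsoids. Our proof uses the finiteness of the set of vertices.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Proposition \ref{common}]
For $T=(A^1,\dots,A^m)$, the set $C^T_\alpha$ is compact and convex. Its support function $\max_js_{A^j}(\cdot,\alpha)$ is non-increasing and left-continuous in $\alpha$. Hence the sets $C^T_\alpha$ satisfy \eqref{rep}, and so do their intersections $K_\alpha$. These are non-empty by hypothesis and lie in the bounded set $C^T_0$. They are therefore the levels of some $A\in\Fc$.

For $\alpha>0$, the inclusion $K_\alpha\subseteq C^T_\alpha$ gives $s_A\le\max_js_{A^j}$, and the hypothesis gives $s_A\ge\min_js_{A^j}$. Letting $\alpha\downarrow0$ gives both inequalities at $\alpha=0$.
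\end{proof}

\begin{proof}[Proof of Proposition \ref{net}]
All constants depend only on $p$ and $v$. Let $n\ge t_0$ be an integer, to be chosen later. Take an array of independent random vectors $\Theta_{j,i}$, $j\in[m]$, $i\in[n]$, whose row $j$ consists of copies of $\Theta_j$. All events below are Borel conditions on the array, by (G4).

\medskip
\emph{Step 1: frames.} Let $J\subseteq[m]$ have $p+1$ elements. For $\sigma\in[n]^J$ write
\[
\Delta_\sigma(\alpha)=\conv\{v(\Theta_{j,\sigma_j},\alpha):j\in J\}.
\]
A \emph{frame} is a tuple $\phi=(J;\sigma^0,\dots,\sigma^p)$ in which any two of $\sigma^0,\dots,\sigma^p\in[n]^J$ differ in every coordinate. There are at most $F=mn^{(p+1)^2}$ frames. Let $G_\phi$ be the set of $\alpha\in[0,1]$ for which $\Delta_{\sigma^1}(\alpha)\cap\dots\cap\Delta_{\sigma^p}(\alpha)$ is non-empty and its lexicographically smallest point lies in $\Delta_{\sigma^0}(\alpha)$. We claim:
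\begin{itemize}
\item[$(*)$] For every box of side $t_0$ in $[n]^J$ and every $\alpha\in[0,1]$, there is a frame $\phi$ with $\sigma^0,\dots,\sigma^p$ in that box and $\alpha\in G_\phi$.
\end{itemize}
By (G1), the box contains a frame whose $p+1$ simplices intersect at the level $\alpha$. Let $z$ be the lexicographically smallest point of their intersection. The points lexicographically smaller than $z$ form a convex set $H$, and $H$ and the $p+1$ simplices have no common point. By Helly's theorem, some $p+1$ of these $p+2$ sets have no common point, and $H$ must be one of them. So $z$ is also the smallest point of the intersection of some $p$ of the simplices. Relabelling the remaining one as $\sigma^0$ proves $(*)$.

\medskip
\emph{Step 2: cells.} We partition $[0,1]$ into deterministic intervals, called cells, and define an event $\mathcal E$. If $v=v_c$ and $m=p+1$, the only cell is $[0,1]$, the event $\mathcal E$ is the whole space, and we put $b=1$.

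Suppose that $m=p+2$. Call the boundary points of $G_\phi$ in $[0,1]$ the \emph{critical levels} of $\phi$. By (G4), $G_\phi$ is described by boundedly many polynomials in $\alpha$ of bounded degree. Hence a frame has at most $b$ critical levels, for a constant $b\ge1$. The law of its set of critical levels depends only on $J$.

Fix one frame for each of the $m$ sets $J$. Let $\lambda(V)$ be the sum, over these frames, of the expected number of critical levels in the Borel set $V$. Then $\lambda$ is a measure of mass at most $mb$. Put $\eta=1/(nF^2)$, $\alpha_0=0$ and
\[
\alpha_i=\sup\{\alpha\le1:\lambda((\alpha_{i-1},\alpha))\le\eta\},
\]
until $\alpha_N=1$. Then $\lambda((\alpha_{i-1},\alpha_i))\le\eta$ for all $i$, and $\lambda((\alpha_{i-1},\alpha_i])\ge\eta$ whenever $\alpha_i<1$. Thus $N\le mb/\eta+1$. The cells are the points $\alpha_i$ and the open intervals between consecutive ones.

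Let $\mathcal E$ be the event that no open cell contains a critical level of each of two frames that share no entry of the array. Two such frames are independent, so
\begin{equation}\label{Ec}
\Pb(\mathcal E^c)\le F^2\sum_{V\text{ open cell}}\lambda(V)^2\le F^2\eta\, mb=\frac{mb}n .
\end{equation}

\medskip
\emph{Step 3: there is no large box of bad tuples.} Call $\tau\in[n]^m$ \emph{good} if for every cell $V$ there is a frame $\phi=(J;\sigma^0,\dots,\sigma^p)$ with $\sigma^0=\tau|_J$ and $V\subseteq G_\phi$. Otherwise call it \emph{bad}. We show that, on $\mathcal E$, the bad tuples contain no box of a certain constant side $t_1$.

If $v=v_c$ and $m=p+1$, each $G_\phi$ is empty or equal to $[0,1]$, and $(*)$ gives the claim with $t_1=t_0$.

Suppose that $m=p+2$. Put $L=b\,t_0^{(p+1)^2}$ and $t=2L+2t_0$, and let $t_1$ be the number $t'$ of (G3). Assume that a box of side $t_1$ consists of bad tuples. For each $\tau$ in it, choose a cell $V(\tau)$ for which no suitable frame exists. Let $f(\tau)$ be the rank of $V(\tau)$ among the cells, counted from left to right. By (G3) we obtain a sub-box $I_1\times\dots\times I_m$ of side $t$, an index $j_0$ and an enumeration $a_1,\dots,a_t$ of $I_{j_0}$.

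For $r\in[t]$, let $W_r$ be the smallest interval that contains $V(\tau)$ for all $\tau$ in the sub-box with $\tau_{j_0}=a_r$. It is the union of the cells whose ranks lie in some interval $[f_r^-,f_r^+]$, and (G3) gives $f_r^+\le f_{r+1}^-$. Consequently,
\begin{equation}\label{three}
\text{if $r<r'<r''$ and $W_r\cap W_{r''}\ne\emptyset$, then $W_{r'}$ is a single cell.}
\end{equation}

Let $J=[m]\setminus\{j_0\}$. Choose two disjoint $t_0$-element subsets of each $I_j$, $j\in J$. They give two boxes of side $t_0$ in $[n]^J$. Let $\Phi$ and $\Phi'$ be the families of frames in these two boxes. No frame of $\Phi$ shares an entry with a frame of $\Phi'$.

We claim that, for some $r$ and for one of the two families, every $G_\phi$ with $\phi$ in that family either contains $W_r$ or is disjoint from it. Since $W_r$ is connected, this holds if $W_r$ contains no critical level of the family. There are three cases.
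\begin{itemize}
\item Some $W_r$ is a single point. Then the claim is trivial.
\item Some $W_r$ is a single open cell. On $\mathcal E$, one of $\Phi$ and $\Phi'$ has no critical level in it.
\item No $W_r$ is a single cell. By \eqref{three}, each level lies in at most two of the $W_r$. The family $\Phi$ has at most $L$ critical levels in total, and $t>2L$. So some $W_r$ contains none of them.
\end{itemize}

Now apply $(*)$ to the box of that family, at any level in $W_r$. It gives a frame $\phi=(J;\sigma^0,\dots,\sigma^p)$ such that $G_\phi$ meets $W_r$, and hence contains it. Extend $\sigma^0$ to $\tau\in[n]^m$ by setting $\tau_{j_0}=a_r$. Then $\tau$ lies in the sub-box and $V(\tau)\subseteq W_r\subseteq G_\phi$. This contradicts the choice of $V(\tau)$.

\medskip
\emph{Step 4: conclusion.} By Step 3 and (G2), the proportion of bad tuples is at most $cn^{-\delta}$ on $\mathcal E$. The cells are deterministic, and the law of the array is invariant under permutations within rows. So all tuples have the same probability of being bad, and \eqref{Ec} gives
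\[
\Pb\big((n,\dots,n)\text{ is bad}\big)\le cn^{-\delta}+mb/n .
\]
Let $n\ge t_0$ be the least integer for which the right-hand side is at most $\eps$. Then $n$ is bounded by a fixed power of $1/\eps$. By Fubini's theorem, we can fix the entries $\Theta_{j,i}$ with $i<n$ so that the bound $\eps$ still holds for the probability over the last column. That column has the law of $(\Theta_1,\dots,\Theta_m)$.

Let $\mathcal N$ consist of all arcs whose domain is a cell and which are defined by the entries indexed by some $\sigma^1,\dots,\sigma^p\in[n-1]^J$, for some $J$. There are at most $F$ of them per cell, so $|\mathcal N|\le\eps^{-C_0}$ for a suitable $C_0$.

Suppose that $(n,\dots,n)$ is good, and let $V$ be a cell. Then $V\subseteq G_\phi$ for a frame with $\sigma^0=(n,\dots,n)|_J$. Its members $\sigma^1,\dots,\sigma^p$ avoid the index $n$, so they define an arc $z\in\mathcal N$ with domain $V$. We have $z(\alpha)\in\Delta_{\sigma^0}(\alpha)$ for all $\alpha\in V$, so $z$ pierces the last column. The cells cover $[0,1]$, which completes the proof.
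\end{proof}

\begin{proof}[Proof of Proposition \ref{lift}]
Let $\beta<\alpha$ and $y\in P$. Since $|y_1-y_0|\le2R$, we have $\pi_\alpha(y)\in\pi_\beta(y)+(\alpha-\beta)B$. As $B$ is convex, it follows that $\widehat P_\alpha\subseteq\widehat P_\beta$. Formula \eqref{lifteq} follows from the definition of $\pi_\alpha$, and it is continuous in $\alpha\in[0,1]$. So the $\widehat P_\alpha$ are the levels of a fuzzy set. They are spanned by the $2k$ straight edges $\pi_\alpha(y)\pm(1-\alpha)(2R,0,\dots,0)$, where $y$ runs over the $k$ given points. The last assertion is checked by substitution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $(\Theta^j_1,\dots,\Theta^j_k)$, $j\in[m]$, be independent copies of $(\Theta_1,\dots,\Theta_k)$, and let $\X^j$ be the corresponding copies of $\X$. For each $\ell=(l_1,\dots,l_m)\in[k]^m$, the tuple $\Theta(\ell)=(\Theta^1_{l_1},\dots,\Theta^m_{l_m})$ has independent coordinates. Apply Proposition \ref{net} to it with $\eps/k^m$ in place of $\eps$, and call the resulting family $\mathcal N_\ell$. Let $E$ be the event that the covering property holds for all $\ell$. Then $\Pb(E)\ge1-\eps$.

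Define the \emph{pattern} of an outcome to be the set of pairs $(\ell,z)$ such that $z\in\mathcal N_\ell$ and $z$ pierces $\Theta(\ell)$. There are at most $M=k^m(k^m/\eps)^{C_0}$ possible pairs. For each of the finitely many types of interval, piercing is a fixed first-order condition on the pierced tuple, the tuples defining the arc and the endpoints of its domain. By (G4), membership of a given pair in the pattern is therefore decided by the signs of at most $s_0$ polynomials of degree at most $d_0$, where $s_0$ and $d_0$ depend only on $p$ and $v$. These are polynomials in the $mkq$ coordinates of the $\Theta^j_l$. So the number of patterns is at most
\[
\big(50d_0(s_0M+mkq)\big)^{mkq}\le(k/\eps)^{C_1k},
\]
with $C_1=C_1(p,v)$.

Fix a pattern that occurs on $E$, and let $E'$ be the set of outcomes in $E$ with that pattern. We check the hypothesis of Proposition \ref{common} for
\[
\mathcal T=\{(\X^1(\omega),\dots,\X^m(\omega)):\omega\in E'\}.
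\]
Let $\omega\in E'$, $u\in\R^p$ and $\alpha\in(0,1]$. For each $j$, choose $l_j$ with
\[
\langle v(\Theta^j_{l_j}(\omega),\alpha),u\rangle=s_{\X^j(\omega)}(u,\alpha),
\]
and put $\ell=(l_1,\dots,l_m)$. Since $\omega\in E$, some $z\in\mathcal N_\ell$ has $\alpha$ in its domain and pierces $\Theta(\ell)(\omega)$. Then $z(\alpha)$ is a convex combination of the $m$ chosen points, so
\[
\langle z(\alpha),u\rangle\ge\min_js_{\X^j(\omega)}(u,\alpha).
\]
Every $\omega'\in E'$ has the same pattern, so $z$ also pierces $\Theta(\ell)(\omega')$. Hence $z(\alpha)\in\conv\bigcup_j\X^j_\alpha(\omega')$ for all $\omega'\in E'$, that is, $z(\alpha)\in K_\alpha$.

Proposition \ref{common} now gives one fuzzy set that lies in the pseudosimplex for every outcome in $E'$. Taking one such set per pattern proves (i). If $v=v_c$, then $K_\alpha$ does not depend on $\alpha$, so these sets are crisp.

For $\eps=1/2$, one of the sets has depth at least $\frac12(2k)^{-C_1k}\ge k^{-(2C_1+1)k}$. Thus both parts hold with $C=2C_1+1$.
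\end{proof}

\begin{proof}[Proof of Corollary \ref{data}]
Apply Theorem \ref{main}(ii) to the uniform distribution on the data. Among $m$ independent draws, an index is repeated with probability at most $m^2/n$. Conditionally on there being no repetition, the indices form a uniformly distributed $m$-subset of $[n]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tests}]
Suppose that $A\in S_F[\X^1,\dots,\X^m]$. If $s_A(u^i,\alpha_i)\ge r_i$, then at least one $\X^j$ passes the $i$th test. Otherwise, at least one $\X^j$ fails it. Which of the two requirements applies depends only on $A$, and each has probability $1-2^{-m}$. The requirements for different $i$ are independent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{zero}]
\emph{Part (i).} Let $U$ be uniform on $(0,1)$ and let
\[
y(t)=\big(t^{p+1},-t^p,t^{p-1},\dots,(-1)^pt\big)\in\R^{p+1}.
\]
Apply Proposition \ref{lift} to $P=\{y(U)\}$ with $R=1$, and put $\X=\widehat P\in\Hk_2(v_s)$. For $u\neq0$, formula \eqref{lifteq} shows that $s_\X(u,\alpha)$ is a non-constant polynomial in $U$. Hence $\X\in C^0[\Fc]$.

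Let $U_1,\dots,U_{p+1}$ be independent copies of $U$, and let $e_1,\dots,e_{p+1}$ be their elementary symmetric polynomials. For $w=(1,e_1,\dots,e_p)$ we have
\[
\langle y(t),w\rangle=\prod_{j=1}^{p+1}(t-U_j)+(-1)^pe_{p+1}.
\]
Define $(u,\alpha)$ from $w$ by \eqref{ua}. Then $(1-\alpha)|u_1|=1$, and \eqref{lifteq} gives $s_{\X^j}(u,\alpha)=(-1)^pe_{p+1}+2$ for every $j$. So $A\in S_F[\X^1,\dots,\X^{p+1}]$ forces
\begin{equation}\label{graph}
e_{p+1}=(-1)^p\big(s_A(u,\alpha)-2\big).
\end{equation}
For fixed $A$, the right-hand side is a Borel function of $(e_1,\dots,e_p)$, so \eqref{graph} defines a Lebesgue null subset of $\R^{p+1}$. The map $(U_j)\mapsto(e_i)$ has Jacobian $\pm\prod_{i<j}(U_i-U_j)$, which is non-zero almost everywhere. Hence $(e_1,\dots,e_{p+1})$ has a density, and \eqref{graph} has probability zero.

\emph{Part (ii).} Let $\X=\{X\}$ with $X$ standard Gaussian, and fix $x\in A_1$. If $A$ lies in the pseudosimplex of $p$ observations $X_1,\dots,X_p$, then $x\in\conv\{X_1,\dots,X_p\}$. The $p$ vectors $X_j-x$ are then linearly dependent, which has probability zero.

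\emph{Part (iii).} Let $\xi_1,\xi_2,\dots$ be independent fair bits and let
\begin{equation}\label{circle}
w^i=(\cos(1/i),\sin(1/i),0,\dots,0).
\end{equation}
Let $\X$ be the closed convex hull of the points $\xi_iw^i$, $i\ge1$. Since $\sup_{l\ne i}\langle w^l,w^i\rangle<1$, we have $s_\X(w^i)\ge1$ if and only if $\xi_i=1$. So Proposition \ref{tests} applies for every $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
The lower bounds for $m\ge4$ are given by Theorem \ref{main}(ii).

\medskip
\emph{Lower bound for $m=3$ and $v=v_c$.} Here $p=2$. For $\theta\in(\R^2)^k$ let $P(\theta)$ be the convex hull of its $k$ points, and let $\mu$ be the law of $(\Theta_1,\dots,\Theta_k)$. Write $u(\varphi)=(\cos\varphi,\sin\varphi)$. The normal fan of $P(\theta)$ gives angles $0=\varphi_0\le\varphi_1\le\dots\le\varphi_{k+1}=2\pi$ and vertices $x_0,\dots,x_k$ such that
\[
s_{P(\theta)}(u(\varphi))=\langle x_l,u(\varphi)\rangle\qquad\text{for }\varphi\in[\varphi_l,\varphi_{l+1}].
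\]
If fewer are needed, we repeat the last angle and the last vertex. The $\varphi_l$ and $x_l$ are Borel functions of $\theta$.

We sweep the circle, maintaining Borel sets $Y_1,Y_2,Y_3$ and indices $l_1,l_2,l_3$. Initially $Y_j=(\R^2)^k$ and $l_j=0$. Round $r$ has two steps.
\begin{itemize}
\item[(a)] Apply (G5) to the laws of $x_{l_j}$ under $\mu(\cdot\mid Y_j)$. This gives a point $z_r$ and lets us shrink each $Y_j$, keeping at least a proportion $\kappa$ of its measure, so that $z_r\in\conv\{x_{l_j}(\theta^j):j\in[3]\}$ for all $\theta^j\in Y_j$.
\item[(b)] Let $\psi_j$ be a median of $\varphi_{l_j+1}$ under $\mu(\cdot\mid Y_j)$, and let $j^*$ be an index with the smallest median. Intersect $Y_{j^*}$ with $\{\varphi_{l_{j^*}+1}\le\psi_{j^*}\}$, and each other $Y_j$ with $\{\varphi_{l_j+1}\ge\psi_j\}$. Then increase $l_{j^*}$ by one.
\end{itemize}
We stop when an index reaches $k+1$, which takes at most $3k+1$ rounds. The final sets satisfy $\mu(Y_j)\ge(\kappa/2)^{3k+1}$. Let $K$ be the convex hull of the points $z_r$.

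Fix $\theta^j$ in the final $Y_j$, for $j\in[3]$. By (a), $K\subseteq\conv\bigcup_jP(\theta^j)$. Put $\beta_0=0$ and $\beta_r=\min_j\varphi_{l_j+1}(\theta^j)$, where the indices are those at the start of round $r$. By (b), this minimum is attained at $j^*$. By induction on $r$,
\[
\varphi_{l_j}(\theta^j)\le\beta_{r-1}\le\beta_r\le\varphi_{l_j+1}(\theta^j)\qquad\text{for }j\in[3],
\]
and the last $\beta_r$ equals $2\pi$. So every $\varphi\in[0,2\pi]$ lies in some $[\beta_{r-1},\beta_r]$. For this $r$, step (a) gives
\[
s_K(u(\varphi))\ge\langle z_r,u(\varphi)\rangle\ge\min_js_{P(\theta^j)}(u(\varphi)).
\]
Thus $K$ lies in the pseudosimplex of the $P(\theta^j)$, and $D^{(3)}(K;\X)\ge(\kappa/2)^{9k+3}$.

\medskip
\emph{Lower bound for $m=3$ and $v=v_s$.} Here $p=1$ and $\X_\alpha=\pi_\alpha(P)$ for the polygon $P=\conv\{\Theta_1,\dots,\Theta_k\}\subseteq\R^2$. The previous case gives a set $K\subseteq\R^2$ and an event of probability at least $(\kappa/2)^{9k+3}$ on which $K$ lies in the pseudosimplex of three copies of $P$. On this event,
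\[
\pi_\alpha(K)\subseteq\conv\bigcup_j\X^j_\alpha
\quad\text{and}\quad
s_{\pi_\alpha(K)}(u)=s_K((1-\alpha)u,\alpha u)\ge\min_js_{\X^j}(u,\alpha).
\]
Proposition \ref{common} then gives a fuzzy set that lies in $S_F[\X^1,\X^2,\X^3]$ throughout the event.

\medskip
\emph{Upper bounds.} Let $k'=\lfloor k/2\rfloor\ge2$. We construct a convex hull $P$ of $k'$ bounded random points in $\R^{m-1}$, together with $N$ independent tests $\{s_P(w^i)\ge r_i\}$ in which the first two coordinates of each $w^i$ are positive. If $v=v_c$, then $m-1=p$ and we take $\X=P$. If $v=v_s$, then $m-1=p+1$ and we take $\X=\widehat P$. By \eqref{lifteq} and \eqref{ua}, the same events are then tests for $\widehat P$, with shifted thresholds. In both cases $\X\in\Hk_k(v)$, since edges may be repeated, and Proposition \ref{tests} gives
\[
\gamma(v,k,m)\le(1-2^{-m})^N .
\]

For any $m\ge3$, take $P=\conv\{\xi_iw^i:i\in[k']\}$, with fair bits $\xi_i$ and the vectors \eqref{circle}. This gives $N=k'$ and the bound $e^{-ck}$.

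Now let $m\ge5$ and $n=\lfloor\log_2k'\rfloor$. Identify binary strings of length $n$ with the integers $0,\dots,2^n-1$, so that the strings with a given prefix form an interval. There are $n2^{n-1}$ pairs $(x',y')$ of strings whose lengths add up to $n-1$. To each pair attach an independent fair bit $\xi(x',y')$ and the rectangle
\[
Q(x',y')=\{(x,y):x\text{ begins with }x'0\text{ and }y\text{ begins with }y'0\}.
\]
For $x\in\{0,1\}^n$, define $y(x)\in\{0,1\}^n$ recursively by
\[
y_i=x_{n+1-i}+\xi(x_1\dots x_{n-i},\ y_1\dots y_{i-1})\pmod 2,\qquad i=1,\dots,n.
\]

We claim that $Q(x',y')$ contains some point $(x,y(x))$ if and only if $\xi(x',y')=0$. Let $y'$ have length $i-1$. If $(x,y(x))\in Q(x',y')$, then $x_{n+1-i}=y_i=0$, and the recursion gives $\xi(x',y')=0$. Conversely, suppose that $\xi(x',y')=0$. Let $x$ begin with $x'0$, and for $r=i-1,\dots,1$ in turn put
\[
x_{n+1-r}=y'_r+\xi(x_1\dots x_{n-r},\ y'_1\dots y'_{r-1})\pmod2 .
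\]
Then $y(x)$ begins with $y'0$, which proves the claim.

Finally, let $g(x,y)=-(5^x,5^{-x},5^y,5^{-y})$. To a rectangle $[a,a']\times[b,b']$ with integer corners attach the vector $w=(5^{-a'},5^{a},5^{-b'},5^{b})$. Pad both with zeros to obtain vectors of $\R^{m-1}$. Then
\[
-\langle g(x,y),w\rangle=5^{x-a'}+5^{a-x}+5^{y-b'}+5^{b-y}.
\]
This sum is at most $4$ if the integer point $(x,y)$ lies in the rectangle, and at least $5$ otherwise. Let $P$ be the convex hull of the $2^n\le k'$ points $g(x,y(x))$. For the vector $w$ attached to $Q(x',y')$, the event $\{s_P(w)\ge-4\}$ equals $\{\xi(x',y')=0\}$. So there are $N=n2^{n-1}$ independent tests. This is at least a constant multiple of $k\log k$, which gives the bound $k^{-ck}$.
\end{proof}

\end{document}
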